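# Variance-Function Estimation When the Variance May Be Small or Zero

Claude

*Autonomous unpublished manuscript*

The variance function of a heteroscedastic regression model, or one of its derivatives, is estimated at a point where the variance need not be bounded away from 0. The mean and variance functions are Hölder smooth of arbitrary known orders, the errors have bounded kurtosis, and the $d$ predictors have a density bounded above and below. The minimax rate, conditional on the design, is found as a function of the local noise level, down to the smallest level that the data can resolve. No logarithmic factor is lost, and one estimator attains the rate at all of these levels. The rate is also the unconditional minimax rate except possibly in one range of smoothness, which is empty when $d\le4$. For the variance itself, and for derivatives of order at least 2 at a zero, a necessary and sufficient condition is given for the unknown mean to have no effect on the rate.

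KEY WORDS: Adaptivity; Derivative estimation; Heteroscedasticity; Local polynomial; Minimax rate; Random design.

---

The noise in a regression problem can be far weaker at some values of the predictor than at others. In the turbulence example of Ruppert, Wand, Holst, and Hössjer (1997), henceforth RWHH, the variance $v$ of a particle's velocity vanishes at a wall, and the quantity of interest is $v''$ at the wall.

The main result of RWHH, their theorem 2, gives the conditional bias and variance of a local polynomial smooth of squared residuals. For a smooth mean function $m$ and suitable bandwidths, the leading terms are those obtained when $m$ is known. The leading variance term, however, is proportional to the variance of the squared error at the estimation point. At a zero of $v$ it vanishes, and the theorem no longer identifies the order of the error. Later minimax results, notably those of Wang, Brown, Cai, and Levine (2008) and Shen, Gao, Witten, and Han (2020), determine how rough $m$ may be. Their rates are those for a variance of order 1.

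In this article we find the optimal rate as a function of the noise level, in any dimension and for any derivative. Three features emerge.

1. The rate improves greatly as the noise decreases. With one predictor, a Lipschitz mean, and a twice-differentiable variance function, variances as small as $n^{-2}$ can be resolved.
2. When $v$ has more than two derivatives, dimension 4 is critical. For smooth means the smallest resolvable variance has order $n^{-2/d}$ if $d\le3$, order $(n\log n)^{-1/2}$ if $d=4$, and the order of the usual nonparametric rate in dimension $d-4$ if $d\ge5$.
3. The known smoothness threshold for ignoring the mean is insufficient at low noise levels. We find the threshold that replaces it.

Section 1 describes the model and the estimator and reviews related work. Section 2 states the results, and Section 3 works out two cases. Proofs are collected in the Appendix.

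## 1. FORMULATION

### 1.1 The Model

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be iid, with

$$Y_i=m(X_i)+\varepsilon_i,\quad E(\varepsilon_i|X_i)=0,\quad E(\varepsilon_i^2|X_i)=v(X_i),\quad E(\varepsilon_i^4|X_i)\le\kappa v(X_i)^2,\tag{1}$$

where $\kappa>1$. The error law may otherwise depend freely on $X_i$. The $X_i$ have a density $f$ on $[0,1]^d$ with $0<f_-\le f\le f_+<\infty$, and $f$ need not be continuous. Write $\chi=(X_1,\ldots,X_n)$.

For a function $g$ on $\mathbb R^d$ and $a>0$, put $p=\lceil a\rceil-1$. Let $\|g\|_a$ be the largest of the supremum norms of the derivatives of order at most $p$ and the $(a-p)$-Hölder constants of the derivatives of order $p$. Fix $\alpha,\beta,L>0$ and $x_0\in[0,1]^d$. For $0\le s\le1$, let $\mathcal P(s)$ consist of the models (1) with

$$\|m\|_\alpha\le L,\qquad \|v\|_\beta\le1,\qquad v\ge0\text{ on }\mathbb R^d,\qquad v(x_0)\le s.$$

We call $s$ the *noise level*. The target is $\partial^\nu v(x_0)$, where $\nu$ is a multi-index of order $k<\beta$.

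Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d,\alpha,\beta,L,\kappa,f_-,f_+$. All statements are for $n$ exceeding such a constant.

Put $b=\beta\wedge2$. Since $v(x_0+y)+v(x_0-y)-2v(x_0)\le C|y|^b$ and $v\ge0$,

$$v(x)\le2v(x_0)+C|x-x_0|^b.\tag{2}$$

Boundary points $x_0$ are allowed. At such points, nonnegativity on all of $\mathbb R^d$ is a restriction. It admits a quadratic zero, as in the turbulence example, but for $\beta>1$ it excludes a linear one.

### 1.2 The Rate

Define

$$\tau=n^{-2\alpha/d},\qquad\gamma=\frac d{2(\alpha\wedge1)},\qquad\pi(y)=\min\{1,(y/\tau)^\gamma\}.$$

Roughly, $\pi(y)$ is the fraction of the data from which the mean can be removed with squared error at most $y$. For $\theta>0$, let

$$I_k(\theta,s)=n\int_0^h\pi(\theta t^k)\,u(t)^2\,t^{d-1}\,dt,\qquad h=\theta^{1/(\beta-k)},\qquad u(t)=\frac{\theta t^k}{s+t^b}.\tag{3}$$

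If $s>0$, or if $s=0$ and $k\ge2$, this increases continuously from 0 to $\infty$ with $\theta$. The same is true of $s\mapsto I_0(s,s)$. We define the *rate* $r_k(s)$ and the *resolution limit* $s_n$ by

$$I_k\{r_k(s),s\}=1,\qquad I_0(s_n,s_n)=1.$$

Thus $r_0(s_n)=s_n$. Closed forms appear in Corollary 1.1. We write $I_k^\circ$, $r_k^\circ$, and $s_n^\circ$ for the same quantities with $\pi\equiv1$. These describe the problem in which $m$ is known.

### 1.3 Removing the Mean

Partition $[0,1]^d$ into cubic cells of side $\ell=1/\lceil n^{1/d}\rceil$. Let $J$ be the dimension of the space of polynomials of degree at most $p_1=\lceil\alpha\rceil-1$.

A *configuration* in a cell $Q$ consists of two design points $X_i,X_j$ and $J$ further design points $X_{i_1},\ldots,X_{i_J}$, all in $Q$, such that interpolation of degree $p_1$ at the last $J$ points is uniquely solvable. Let $B_1,\ldots,B_J$ be the Lagrange basis. The difference between the residuals at $X_i$ and $X_j$ is

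$$Y_i-Y_j-\sum_l\{B_l(X_i)-B_l(X_j)\}Y_{i_l},\tag{4}$$

and we give the configuration the score

$$\ell^\alpha\Big\{(|X_i-X_j|/\ell)^{\alpha\wedge1}+\sum_l|B_l(X_i)-B_l(X_j)|\Big\}.$$

Discard cells that have no configuration. In each remaining cell choose one of least score $a_Q$, and rescale (4) to $\sum c_iY_i$ with $\sum c_i^2=1$. Put

$$Z_Q=\Big(\sum c_iY_i\Big)^2,\qquad\mu_Q(g)=\sum c_i^2g(X_i),\qquad t_Q=\sup_{x\in Q}|x-x_0|.$$

### 1.4 Smoothing and Choice of the Noise Level

Fix an odd integer $M\ge6/\eta_0$, where $\eta_0=d/(2\beta+\gamma\beta+d)$. Divide the cells into $M$ groups according to their first lattice index modulo $M$. For a trial level $s$ and each group, choose weights to minimize

$$N_s(w)=\sum_Q|w_Q|(a_Q^2+t_Q^\beta)+\Big\{\sum_Qw_Q^2(s+t_Q^b)^2\Big\}^{1/2}\tag{5}$$

subject to

$$\sum_Qw_Q\mu_Q(P)=\partial^\nu P(x_0)\quad\text{for all polynomials }P\text{ of degree at most }p_2=\lceil\beta\rceil-1.\tag{6}$$

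This is a convex problem that involves only the design. If (6) is infeasible, take $w=0$ and regard the minimum as infinite. Let $T_\nu(s)$ be the median of the $M$ sums $\sum w_QZ_Q$, and let $T_0(s)$ be the version for $\nu=0$.

Let $\mathcal S=\{1,1/2,1/4,\ldots\}\cap[s_n,1]$. Take $\hat s$ to be the largest $s\in\mathcal S$ with $T_0(s)>s/4$, or $\min\mathcal S$ if there is none. Our estimator $\hat v_\nu$ is $T_\nu(\hat s)$, truncated to $[-1,1]$. It uses $\alpha$ and $\beta$ but not $f$, $L$, $\kappa$, or the noise level.

### 1.5 Other Work on Variance Estimation

Earlier results fall into three groups.

1. *Variance functions of order 1.* Hall and Carroll (1989), RWHH, and Fan and Yao (1998) studied the effect of estimating the mean on residual-based estimators. Munk and Ruymgaart (2002) considered minimax rates for derivatives. Wang et al. (2008) and Cai, Levine, and Wang (2009) found the rate $n^{-2\alpha/d}\vee n^{-\beta/(2\beta+d)}$ on a regular grid. The closest result to ours is that of Shen et al. (2020), who found the rate $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\vee n^{-\beta/(2\beta+1)}$ for one random predictor. This is our $r_0(1)$ with $d=1$. Their lower bound uses a common error law and is not implied by ours.

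2. *Constant variance with several random predictors.* Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) used close pairs of design points. For $1<\alpha<d/4$, Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026) attained the rate $n^{-2(\alpha+1)/(d+4)}$. Aronow and Lopatto proved that this exponent is optimal for rough $f$. Both articles bound the variance away from 0.

3. *Level-dependent rates without a nuisance mean.* Patschkowski and Rohde (2016) obtained such rates for densities of smoothness at most 2. Ray and Schmidt-Hieber (2016) obtained them in one-dimensional white-noise models, including one motivated by Gaussian variance estimation. They imposed a flatness condition near zeros when $\beta>2$. We do not, and this is the source of the critical dimension.

Several of our tools are borrowed. The contrast (4) is that of Aronow and Lopatto (2026), and Dobriban et al. (2026) have a closely related one. Hou and Li (2026) combined such contrasts with averaged polynomials like $\mu_Q(P)$ to estimate treatment effects. Optimized linear weights and their dual description go back to Sacks and Ylvisaker (1978) and Donoho (1994), and the median device goes back to Nemirovsky and Yudin (1983).

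Our lower bounds hide a change of variance in a random mean, as did Wang et al. (2008) and Shen et al. (2020). Three-point responses, squared partitions of unity, counting of connected components, and an interpolation estimate akin to our Lemma 4 all appear in Aronow and Lopatto (2026). What is added here is the analysis across distances from $x_0$, over which both the noise and the usable fraction of the data change, together with adaptation to the noise level.

## 2. THEORY

### 2.1 Risk Conditional on the Design

Like RWHH, we first condition on $\chi$. Let

$$R_n(s|\chi)=\inf_T\sup_{\mathcal P(s)}\big(E[\{T-\partial^\nu v(x_0)\}^2\,|\,\chi]\big)^{1/2},$$

where the infimum is over all estimators. Put $\mathcal J=[s_n,1]$ if $k\le1$ and $\mathcal J=[0,1]$ if $k\ge2$.

**Theorem 1.** In the setting of Section 1.1, the following hold for all $d\ge1$, $\alpha>0$, and $\beta>k$.

(a) There is a function $\Lambda$ of $\chi$, with $E\Lambda^2\le C$, such that for every $s\in\mathcal J$ and every model in $\mathcal P(s)$,

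$$\big(E[\{\hat v_\nu-\partial^\nu v(x_0)\}^2\,|\,\chi]\big)^{1/2}\le\Lambda\,r_k(s).$$

(b) For every $s\in\mathcal J$ and $0<\delta\le c$, we have $R_n(s|\chi)\ge c\,\delta\,r_k(s)$ on an event of probability at least $1-C\delta^2$.

**Corollary 1.1.** Let $A=1+(\alpha\vee1)$.

(a) For $s_n\le s\le1$, $r_0(s)\asymp\rho(n,2)\vee\rho(n^A,2+\gamma)$, where

$$\rho(N,p)=(s^2/N)^{\beta/(p\beta+d)}\ \vee\ \begin{cases}0,&\beta\le2,\\ (s^{2-d/2}/N)^{1/p},&\beta>2,\ d\le3,\\ \{N\log(2+s^{-2}N^{-4/(p\beta)})\}^{-1/p},&\beta>2,\ d=4,\\ N^{-\beta/(p\beta+d-4)},&\beta>2,\ d\ge5.\end{cases}$$

(b) In these four cases put $D=d/\beta$, $d/2$, $2$, and $2+(d-4)/\beta$, respectively. Then

$$s_n^\circ\asymp n^{-1/D},\qquad s_n\asymp n^{-1/D}\vee(n^A)^{-1/(D+\gamma)},$$

except that in the third case $n$ and $n^A$ are each multiplied by $\log n$.

(c) For $k\ge2$,

$$r_k(0)\asymp n^{-(\beta-k)/(2\beta+d-4)}\vee n^{-A(\beta-k)/(2\beta+\gamma\beta+d-4)},$$

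and the first term is the order of $r_k^\circ(0)$.

*Remark 1.* Theorem 1(a) bounds the error by $\Lambda r_k\{v(x_0)\vee s_n\}$ for every model in $\mathcal P(1)$. Adaptation to the noise level therefore costs only a constant factor.

*Remark 2.* The lower bound uses error laws that vary with $x$, as the model of RWHH permits. If $\kappa\ge3$ and only normal errors are allowed, Theorem 1(b) holds with $r_k(s)/\log n$ in place of $r_k(s)$; see Section A.3.

### 2.2 Unconditional Risk and the Cost of Estimating the Mean

Let $R_n(s)$ be the minimax root mean squared error over $\mathcal P(s)$ without conditioning. Here $f$ is any fixed density as in Section 1.1, and the estimator may know it. Let $R_n^\circ(s)$ be the same quantity when $m$ is also known.

**Theorem 2.** For $s\in\mathcal J$, $R_n(s)\le Cr_k(s)$, and $\hat v_\nu$ attains this bound. If $\alpha\le1$ or $\alpha>\min(\beta/2,d/4)$, then

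$$R_n(s)\asymp r_k(s)\quad\text{uniformly in }s\in\mathcal J.$$

In particular, this holds for every $\alpha$ when $d\le4$ or $\beta\le2$.

We do not determine the order of $R_n(s)$ in general when $1<\alpha\le\min(\beta/2,d/4)$. The next theorem has no such exception. It says exactly when the adaptivity found by RWHH persists, in the sense of rates, at low noise levels.

**Theorem 3.** (a) Let $k=0$. Then $\sup_{0<s\le1}R_n(s)/R_n^\circ(s)$ is bounded as $n\to\infty$ if and only if

$$\begin{array}{ll}\alpha\ge\beta/2&\text{when }\beta\le2,\\ \alpha\ge1&\text{when }\beta>2,\ d\le3,\\ \alpha>1&\text{when }\beta>2,\ d=4,\\ \alpha\ge\beta d/(4\beta+2d-8)&\text{when }\beta>2,\ d\ge5.\end{array}$$

(b) Let $k\ge2$. In every dimension, $R_n(0)/R_n^\circ(0)$ is bounded if and only if $\alpha\ge\beta d/(4\beta+2d-8)$.

*Remark 3.* Each threshold is strictly larger than $\beta d/(4\beta+2d)$, the threshold for a variance of order 1 in the work cited in Section 1.5.

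### 2.3 Leading Constants

RWHH also matched the leading constants of a given smoother of the squared errors. This conclusion has a counterpart that allows $v(x_0)=0$.

Split the sample by index into thirds, and partition $[0,1]^d$ into cubes of side $h_1$. In each cube, fit a least squares polynomial of degree $p_1$ to each third. Let $e_i'$ and $e_i''$ be the residuals of $Y_i$ from the two thirds that do not contain it. This is the double cross-fitting of Newey and Robins (2018).

**Theorem 4.** Suppose that $h_1\le h_2\le1$ and $nh_1^d/\log n\to\infty$. Let the weights $w_i$ depend only on $\chi$ and, with probability tending to 1, satisfy

$$|w_i|\le C(nh_2^{d+k})^{-1}1\{|X_i-x_0|\le h_2\}\quad\text{for all }i.$$

Put $\omega=\{v(x_0)+h_2^b\}(nh_2^d)^{-1/2}$. With probability tending to 1, every model in $\mathcal P(1)$ satisfies

$$E\Big\{\Big(\sum_iw_ie_i'e_i''-\sum_iw_i\varepsilon_i^2\Big)^2\,\Big|\,\chi\Big\}\le Ch_2^{-2k}\Big(h_1^{4\alpha}+\frac{\omega^2}{nh_1^d}\Big).$$

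*Remark 4.* The condition on the weights is the usual bound for a local polynomial smoother with a compactly supported kernel. If $h_1^{2\alpha}=o(\omega)$, the two smooths have the same conditional mean and standard deviation up to $o_P(h_2^{-k}\omega)$. The requirement $(nh_1)^{-1}=o(h_2^{p_2+1})$ in condition (6) of RWHH is not needed for this estimator.

## 3. EXAMPLES

### 3.1 A Single Predictor

Let $d=1$, $\beta\ge2$, and $\alpha\ge1$. Then $s_n\asymp n^{-2}$, and the minimax rate for $v(x_0)$ is

$$(s^2/n)^{\beta/(2\beta+1)}\vee s^{3/4}n^{-1/2},\qquad n^{-2}\le s\le1.$$

The second term arises because $v$ may stay of order $s$ only within distance $s^{1/2}$ of $x_0$. That interval contains about $ns^{1/2}$ observations, however smooth $v$ is.

Now take $\alpha=1/2$ and $\beta=2$. At $s=1$ the rate is $n^{-2/5}$, whether or not $m$ is known. The resolution limit, however, is $n^{-4/3}$ when $m$ is unknown and $n^{-2}$ when it is known.

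### 3.2 The Second Derivative at a Wall

As in the turbulence problem, let $d=1$, $k=2$, and $v(x_0)=0$. Take $\beta=4$, which corresponds to local cubic fitting. For a variance of order 1 and a smooth mean, the rate is $n^{-2/9}$. At the zero, the minimax rate is

$$n^{-2/5}\quad\text{if }\alpha\ge2/5,\qquad n^{-4\alpha/(5\alpha+2)}\quad\text{if }\alpha<2/5.$$

The estimator of Section 1.4 attains this rate without being told that $v(x_0)=0$.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Properties of the Rate and Proof of Corollary 1.1

For $\lambda\ge1$, it is immediate from (3) that

$$I_k(\lambda\theta,s)\ge\lambda^2I_k(\theta,s),\qquad I_k(\lambda\theta,\lambda s)\ge I_k(\theta,s).\tag{A.1}$$

Rescaling $t$ by $\lambda^{1/\beta}$ and using $b\le\beta$ gives

$$I_0(\lambda s,\lambda s)\ge\lambda^{d/\beta}I_0(s,s),\qquad I_0(\lambda\theta,s)\le\lambda^{2+\gamma+d/\beta}I_0(\theta,s).\tag{A.2}$$

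If $k\ge2$, then $b=2$. The function $\pi(\theta t^k)u(t)^2$ is then nondecreasing and varies by a bounded factor on $[h/2,h]$. Hence

$$I_k(\theta,s)\asymp n\pi(h^\beta)h^{2\beta+d}/(s+h^2)^2,\qquad k\ge2.\tag{A.3}$$

**Lemma 1.** Let $h$ and $u$ be as in (3), with $\theta=r_k(s)$. There is a constant $\eta>0$ for which the following hold.

1. $r_k(s)\le r_k(\lambda s)\le\lambda r_k(s)$ for $\lambda\ge1$.
2. For $s\in[s_n,1]$, both $s_n$ and $r_k(s)$ lie in $[n^{-C},n^{-c}]$. Moreover,
$$r_0(s)\le s(s_n/s)^{\eta_0},\qquad\sup_{0<t\le h}u(t)\le C(s_n/s)^\eta.$$
3. For $s\in\mathcal J$, we have $\theta\le1$, $\sup_{0<t\le h}u(t)\le C$, and $r_k(s\vee s_n)\le Cr_k(s)$.
4. If $\alpha>\beta/2$ or $\alpha>1\vee(d/4)$, then $I_k^\circ(\theta,s)\le2$ for $s\in\mathcal J$.

*Proof.* Part 1 follows from (A.1), because $I_k$ decreases in $s$.

For part 2, note that $I_k(y,1)\ge cny^C$ for $y\le1$. Thus $r_k(1)\le n^{-c}$, $s_n<1$, and $s_n=r_0(s_n)\le r_0(1)$. The lower bounds follow from $1=I_0(s_n,s_n)\le ns_n^{d/\beta}$ and $1=I_k(\theta,s)\le n\theta^2/s_n^2$.

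Put $y=(s_n/s)^{\eta_0}$ and $\theta_0=ys$. By (A.2),

$$I_0(\theta_0,s)\ge y^{2+\gamma+d/\beta}(s/s_n)^{d/\beta}=1,$$

so $r_0(s)\le\theta_0$.

Suppose that $k\le b$. Let $h_0=\theta_0^{1/\beta}$ and $t_0=h_0\wedge s^{1/b}$, so that $t_0\ge y^{1/\beta}s^{1/b}$. Because $s\le s+t^b\le2s$ on $[0,t_0]$, the interval $[t_0/2,h_0]$ carries at least one fifth of $I_0(\theta_0,s)$. The number $\theta_1=\theta_0(2/t_0)^k$ satisfies $\theta_1^{1/(\beta-k)}\ge h_0$, and $\theta_1t^k\ge\theta_0$ on that interval. Hence $I_k(\theta_1,s)\ge1/5$, and (A.1) gives

$$\theta\le\sqrt5\,\theta_1\le Cy^{1-k/\beta}s^{1-k/b}.$$

Since $s^{1-k/b}t^k\le s+t^b$, the bound on $u$ follows. If instead $k>b$, then $u\le\theta\le n^{-c}\le s_n^\eta\le(s_n/s)^\eta$ for small $\eta$.

In part 3 only the case $k\ge2$, $s<s_n$ remains. Here $u\le\theta\le r_k(s_n)\le1$. Let $h_*=r_k(0)^{1/(\beta-k)}$. Integrating over $[0,h_*]$ and using (A.3),

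$$I_0(h_*^2,h_*^2)\ge cn\pi(h_*^2)h_*^d\ge cn\pi(h_*^\beta)h_*^{2\beta+d-4}\ge c.$$

Thus $s_n\le Ch_*^2$ by (A.2). Now (A.3) gives $I_k\{r_k(0),s_n\}\ge c$, so $r_k(s_n)\le Cr_k(0)\le Cr_k(s)$.

For part 4, $I_k^\circ-I_k$ is at most the integral of $nu(t)^2t^{d-1}$ over those $t\le h$ with $\theta t^k<\tau$. Such $t$ satisfy $t^\beta<\tau$. The integral is therefore at most $Cn\tau^{d/\beta}$, which tends to 0 if $\alpha>\beta/2$. They also satisfy $u(t)\le C\wedge(\tau/t^2)$. If $\alpha>1\vee(d/4)$, choose $p$ with $d/(2\alpha)<p<2\wedge(d/2)$. Then $u^2\le C(\tau/t^2)^p$, and the integral is at most $Cn\tau^p\to0$. ∎

To prove Corollary 1.1, note that $n\tau^{-\gamma}=n^A$. Therefore

$$I_0(\theta,s)=\min(n\theta^2,n^A\theta^{2+\gamma})\,G,\qquad G=\int_0^{\theta^{1/\beta}}\frac{t^{d-1}}{(s+t^b)^2}\,dt.$$

For $\theta\le s\le1$, split the integral at $t=s^{1/b}$. In the four cases of the corollary, the order of $G$ is, respectively,

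$$\frac{\theta^{d/\beta}}{s^2},\qquad\frac{\theta^{d/\beta}}{s^2}\wedge s^{d/2-2},\qquad\log\Big(1+\frac{\theta^{4/\beta}}{s^2}\Big),\qquad\frac{\theta^{d/\beta}}{s^2}\wedge\theta^{(d-4)/\beta}.$$

Solving $N\theta^pG\asymp1$ gives (a), and setting $\theta=s$ gives (b). Part (c) follows from (A.3).

### A.2 Proof of Theorem 1(a)

**Lemma 2.** If $v(x_0)\le s$ and design-dependent weights $w$ satisfy (6), then $\sum w_QZ_Q$ has conditional root mean squared error at most $CN_s(w)$.

*Proof.* The contrast (4) annihilates polynomials of degree $p_1$, and its coefficient vector has length at least $\sqrt2$. The Taylor remainder of $m$ about the center of $Q$ is at most $C\ell^\alpha$ in absolute value on $Q$. Its values at $X_i$ and $X_j$ differ by at most $C\ell^\alpha(|X_i-X_j|/\ell)^{\alpha\wedge1}$. Hence $|\sum c_im(X_i)|\le Ca_Q$, and

$$|E(Z_Q|\chi)-\mu_Q(v)|\le Ca_Q^2.$$

Applying (6) to the Taylor polynomial of $v$ at $x_0$ bounds the bias by $C\sum|w_Q|(a_Q^2+t_Q^\beta)$.

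Also $E\{(\sum c_i\varepsilon_i)^4|\chi\}\le(\kappa\vee3)\mu_Q(v)^2$. By (2), $\operatorname{var}(Z_Q|\chi)\le Ca_Q^4+C(s+t_Q^b)^2$. The $Z_Q$ are conditionally independent, and $(\sum w_Q^2a_Q^4)^{1/2}\le\sum|w_Q|a_Q^2$. The result follows. ∎

Let $\Lambda_0\in[1,\infty]$ be the least number such that, for every group and every $s\in\mathcal S$, the minimum of (5) is at most $\Lambda_0r_k(s)$ for the index $\nu$ and at most $\Lambda_0r_0(s)$ for the index 0.

**Lemma 3.** There are constants $C_1,z_0$ such that $P(\Lambda_0>C_1z^\beta)\le C\exp(-cz^d)$ for $z_0\le z\le n^c$.

*Proof.* **Step 1: Poissonization.** Extend the design to an infinite iid sequence and keep its first $N'$ points, where $N'$ is an independent Poisson variable of mean $n/2$. Adding points can only lower the scores $a_Q$, and $P(N'>n)\le e^{-cn}$. Apart from this one exceptional event, it is enough to bound the numbers of low-score cells from below in the Poisson sample, where cells are independent.

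In a reference cell fix $J+1$ disjoint balls such that interpolation at any points chosen one from each of the first $J$ balls has a Lagrange basis with uniformly bounded gradients. For $0<y\le1$, the following event has probability at least $cy^d$: the images in $Q$ of the first $J$ balls are occupied, and the image of the last contains two points within distance $y\ell$. On this event $a_Q\le C\ell^\alpha y^{\alpha\wedge1}$. Consequently

$$P(a_Q^2\le y)\ge c\pi(y)\quad\text{for all }y>0.\tag{A.4}$$

**Step 2: Duality.** Fix a group and $s\in\mathcal S$, and put $\theta=r_k(s)$. The norm $N_s$ is the sum of a weighted $\ell_1$ norm and a weighted $\ell_2$ norm. Its dual unit ball is thus the sum of a box and an ellipsoid. The vector $\{\mu_Q(P)\}$ lies in this ball exactly when

$$\Psi(P)=\sum_Q\frac{\{|\mu_Q(P)|-a_Q^2-t_Q^\beta\}_+^2}{(s+t_Q^b)^2}\le1.$$

By the Hahn–Banach theorem, (6) has a solution with $N_s(w)\le C_1z^\beta\theta$ provided that, for all $P$ of degree at most $p_2$,

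$$|\partial^\nu P(x_0)|>C_1z^\beta\theta\quad\Longrightarrow\quad\Psi(P)>1.\tag{A.5}$$

**Step 3: One scale.** Reflecting coordinates, assume that $x_0\in[0,1/2]^d$. For $t=h,h/2,h/4,\ldots$, let $D_t=x_0+(zt/2,zt]^d$. These cubes are disjoint. They lie in $[0,1]^d$ for $z\le n^c$, by Lemma 1.

Divide each $D_t$ into a fixed large number of equal subcubes. On polynomials of degree at most $p_2$, the supremum norm over $[1/2,1]^d$ controls both the gradient there and every derivative at 0. After rescaling, it follows that each $P$ has one sign and satisfies $|P|\ge c|\partial^\nu P(x_0)|(zt)^k$ on some subcube of $D_t$.

Call a cell of the group *usable* if it lies in a subcube of $D_t$ and $a_Q^2\le\theta t^k$. Since $t^\beta\le\theta t^k$, a usable cell satisfies

$$a_Q^2+t_Q^\beta\le Cz^\beta\theta t^k,\qquad s+t_Q^b\le Cz^\beta(s+t^b).$$

Recall that $\mu_Q$ is an average over points of $Q$. If $C_1$ is large and $P$ satisfies the hypothesis in (A.5), every usable cell in the subcube just found contributes at least $u(t)^2$ to $\Psi(P)$.

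**Step 4: All scales.** Put $n_t=nt^d\pi(\theta t^k)$. Splitting (3) into dyadic intervals shows that $\sum_tn_tu(t)^2\ge c_1$. Retain the scales for which

$$n_t\ge c_2(s/s_n)^{2\eta}.$$

Because $n_{t/2}\le2^{-d}n_t$, Lemma 1 shows that the other scales contribute at most $Cc_2$ to the sum. Choose $c_2$ so that this is at most $c_1/2$.

At a retained scale $n(zt)^d\ge c_2z^d$. For $z\ge z_0$, each subcube of $D_t$ therefore contains at least $cn(zt)^d$ cells of the group. By (A.4) and Chernoff's inequality, it contains at least $cz^dn_t$ usable cells, except with probability at most $\exp(-cz^dn_t)$. The $n_t$ grow at least geometrically, so the total failure probability over subcubes and retained scales is at most

$$C\exp\{-cz^d(s/s_n)^{2\eta}\}.$$

Outside this event, every $P$ satisfying the hypothesis in (A.5) has $\Psi(P)\ge cz^dc_1/2>1$, if $z_0$ is large. Summing the failure probabilities over $s\in\mathcal S$, the $M$ groups, and the two indices proves the lemma. ∎

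Now condition on a design with $\Lambda_0<\infty$. If $M$ independent variables have second moments at most $\sigma^2$, their median exceeds $y$ in absolute value with probability at most $2^M(\sigma/y)^{M+1}$. In particular, its $L^4$ norm is at most $C\sigma$.

Let $s_*$ be the least element of $\mathcal S$ with $s_*\ge v(x_0)$, so that $s_*\le2\{v(x_0)\vee s_n\}$. For $s\in\mathcal S$ put $\lambda_s=(s/s_*)\vee(s_*/s)$. Lemmas 1 and 2, with the inequality $N_{s_*}\le\{1\vee(s_*/s)\}N_s$, give

$$\|T_\nu(s)-\partial^\nu v(x_0)\|_{L^4}\le C\Lambda_0\lambda_sr_k(s_*).\tag{A.6}$$

If $s\ge8s_*$, then $\hat s=s$ implies $|T_0(s)-v(x_0)|>s/8$. If $s<s_*$, then $v(x_0)>s_*/2$, and $\hat s=s$ implies $|T_0(s_*)-v(x_0)|>s_*/4$. Put $s'=s\vee s_*$. In both cases Lemma 1 and $M\eta_0\ge6$ yield

$$P(\hat s=s|\chi)\le C\{\Lambda_0r_0(s')/s'\}^{M+1}\le C\Lambda_0^{M+1}(s_n/s')^6\le C\Lambda_0^{M+1}\lambda_s^{-6}.$$

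The final bound holds trivially for $s_*\le s<8s_*$. By (A.6) and the Cauchy–Schwarz inequality,

$$E[\{\hat v_\nu-\partial^\nu v(x_0)\}^2|\chi]\le C\Lambda_0^Cr_k(s_*)^2\sum_{s\in\mathcal S}\lambda_s^{-1}\le C\Lambda_0^Cr_k\{v(x_0)\vee s_n\}^2.$$

For every design the error is at most 2. By parts 2 and 3 of Lemma 1, we may therefore take $\Lambda=C\min(\Lambda_0^C,n^C)$. Lemma 3 gives $E\Lambda^2\le C$. ∎

When $m$ is known, let $Z_Q$ be one squared error from each occupied cell, and set $a_Q=0$. The same proof, with $\pi\equiv1$ and $\gamma=0$, gives

$$R_n^\circ(s)\le Cr_k^\circ(s)\quad\text{for }s_n^\circ\le s\le1,\text{ and for }0\le s\le1\text{ if }k\ge2.\tag{A.7}$$

### A.3 Proof of Theorem 1(b)

We first set up a testing problem that also serves for Theorems 2 and 3. Move $x_0$ to the origin. Call $(\theta,s)$ *admissible* if $0<\theta\le1$, $0\le s\le1$, and $u\le C$ on $(0,h]$. By Lemma 1, $(r_k(s),s)$ is admissible for $s\in\mathcal J$.

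Fix a smooth $\phi$ with $0\le\phi\le1$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. For small $\delta>0$ define

$$v_0(x)=c_0(s^{2/b}+|x|^2)^{b/2}\phi\{x/(2\sqrt d)\},\qquad g(x)=\delta\theta x^\nu\phi(x/h)^2,\qquad v_1=v_0+g.$$

The power in $v_0$ is a polynomial if $b=2$. Otherwise it is the restriction to a hyperplane of $|y|^\beta$ on $\mathbb R^{d+1}$, which is locally $\beta$-Hölder. Thus $\|v_0\|_\beta\le1/2$, uniformly in $s$, for a small $c_0\le1/2$. Since $\theta h^k=h^\beta$, we have $\|g\|_\beta\le C\delta$. Moreover,

$$|g(x)|\le\delta\theta|x|^k1\{|x|\le h\}\le C\delta\,u(|x|)\,v_0(x)1\{|x|\le h\}.\tag{A.8}$$

For small $\delta$, both $v_0$ and $v_1$ are therefore allowed in $\mathcal P(s)$. Their targets differ by at least $\delta\theta$.

Fix $q\in(1/\kappa,1)$ and put $\sigma^2=v_0(x)/q$. Let $F_x(\mu,w)$ assign probabilities

$$\tfrac12\{(w+\mu^2)/\sigma^2\pm\mu/\sigma\}$$

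to $\pm\sigma$ and the remaining mass to 0. This law has mean $\mu$ and variance $w$, and it is affine in $(\mu,w+\mu^2)$. At $(\mu,w)=(0,v_0)$ its kurtosis is $1/q<\kappa$. By continuity and scale invariance, whenever $\mu^2+|w-v_0|\le cv_0$, its masses are at least $c$ and its kurtosis is at most $\kappa$. The masses of two such laws differ by at most

$$C\{|\mu-\mu'|v_0^{-1/2}+|w-w'|v_0^{-1}\}.\tag{A.9}$$

If $s=0$, use the zero error at the single point $x=0$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Le Cam's bound (see Tsybakov 2009, chap. 2) in the following form. Suppose that the target is constant under each of two priors and that the two values differ by $\Delta$. If the two mixture laws are within $1/2$ in total variation, which holds when $H^2\le1/4$, then the minimax root mean squared error is at least $\Delta/4$.

**Lemma 4.** Let $\alpha<d+1$. There are smooth functions $\phi_i$, depending on $\chi$, such that $\phi_i(X_j)=1\{i=j\}$ and

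$$P(\|\phi_i\|_\alpha>y^{-1/2}\,|\,X_i)\le C\pi(y),\qquad y>0.$$

Each $\phi_i$ vanishes outside an open ball, and no point lies in more than $C$ of these balls.

*Proof.* If $\alpha\le1$, let $R$ be the distance from $X_i$ to its nearest neighbor, and put $\phi_i(x)=\phi\{(x-X_i)/R\}$. Then $\|\phi_i\|_\alpha\le CR^{-\alpha}$ and $P(R\le t|X_i)\le Cnt^d$, which gives the tail bound.

If $\alpha>1$, let $R$ be the distance to the $(d+1)$th nearest neighbor. Write the $d$ nearer points, in random order, as $X_i+Ry_j$. Given $X_i$ and $R$, the $y_j$ are independent with bounded densities on the unit ball. Up to a constant factor in probabilities, we may treat them as uniform.

Two polynomials equal 1 at the origin and vanish at all the $y_j$. One is $\prod_j(1-y'y_j/|y_j|^2)$. The other is $1-a'y$, where $a'y_j=1$ for all $j$. Let $P_*$ be the one with the smaller coefficient norm, and call that norm $K$. Let $\Gamma$ be the absolute determinant of the unit vectors $y_j/|y_j|$. When $y_1$ is the shortest, Cramer's rule gives

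$$K\le\frac C{|y_1|}\min\Big(\prod_{j\ge2}|y_j|^{-1},\Gamma^{-1}\Big)\le\frac{CW}{|y_1|},\qquad W=\Gamma^{-1/(2d)}\prod_{j\ge2}|y_j|^{-1+1/(2d)}.$$

For independent uniform points, radii and directions are independent, so $W$ is independent of $|y_1|$. We have $E|y_j|^{-d+1/2}<\infty$. Also $E\Gamma^{-1/2}<\infty$. Indeed, $\Gamma$ is the product of the distances of the directions from the spans of their predecessors. Given those predecessors, each distance is stochastically at least the absolute value of one coordinate of a uniform unit vector. Hence $EW^d<\infty$. Summing over the choice of the shortest vector gives $P(K>T|X_i,R)\le CT^{-d}$.

Put $\phi_i(x)=(P_*\phi)\{(x-X_i)/R\}$, so that $\|\phi_i\|_\alpha\le CKR^{-\alpha}$. Since $P(R\le t|X_i)\le(Cnt^d)^{d+1}$ and $\alpha<d+1$, we have $E(R^{-\alpha d}|X_i)\le Cn^\alpha$. Therefore

$$P(\|\phi_i\|_\alpha>y^{-1/2}|X_i)\le Cy^{d/2}n^\alpha=C(y/\tau)^\gamma.$$

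The overlap bound is the cone argument of Stone (1977). Cover space by finitely many cones with vertex $x$ and angular diameter less than $60^\circ$. Among the centers in one cone whose balls contain $x$, the farthest from $x$ has all the others in its ball. There are thus at most $d+1$ of them. ∎

Take $\theta=r_k(s)$, and suppose first that $\alpha<d+1$. Let

$$\mathcal M=\{i:\theta|X_i|^k\|\phi_i\|_\alpha^2\le1\}.$$

Let $g_0$ and $g_1$ be the positive and negative parts of $g$. Under hypothesis $j\in\{0,1\}$ use the variance function $v_j$ and the random mean

$$m_j=\sum_{i\in\mathcal M}\xi_i\,g_j(X_i)^{1/2}\phi_i,$$

where the $\xi_i$ are independent uniform signs. Bounded overlap gives $\|m_j\|_\alpha\le C\delta^{1/2}\le L$. Give $Y_i$ the law $F_{X_i}\{m_j(X_i),v_j(X_i)\}$, which is permitted by (A.8). Away from the design points, let the error be $\pm v_j^{1/2}$ with equal probabilities.

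After averaging over the signs, the $Y_i$ remain independent. For $i\in\mathcal M$, $Y_i$ has law $F_{X_i}(0,v_j+g_j)$. This is the same under both hypotheses, because $v_0+g_0=v_1+g_1$. For the other indices the law is $F_{X_i}(0,v_j)$. By (A.8) and (A.9), the two mixtures satisfy

$$H^2\le C\delta^2\sum_{i\notin\mathcal M}u_i^2,\qquad u_i=u(|X_i|)1\{|X_i|\le h\}.\tag{A.10}$$

Lemma 4 bounds the expectation of the right side by $C\delta^2I_k(\theta,s)=C\delta^2$.

If $\alpha\ge d+1$, take $\mathcal M$ empty. The expectation is then at most $C\delta^2I_k^\circ(\theta,s)\le C\delta^2$, by part 4 of Lemma 1. In either case, Markov's inequality and Le Cam's bound complete the proof. ∎

For Remark 2, replace $g$ by $g/\log n$, replace $F_x(\mu,w)$ by $N(\mu,w)$, and take the $\xi_i$ standard normal. The mixtures still agree on $\mathcal M$, and (A.10) still holds. Conditioning the priors on $\max|\xi_i|\le2(\log n)^{1/2}$ ensures that $\|m_j\|_\alpha\le L$. It changes each mixture by at most $2/n$ in total variation.

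### A.4 Proof of Theorem 2

Define $\pi^*(y)=\min\{1,(y/\tau)^{d/(2\alpha)}\}$, and let $I_k^*$ be (3) with $\pi^*$ in place of $\pi$.

**Lemma 5.** Let $(\theta,s)$ be admissible. If $I_k^*(\theta,s)\le2$, then $R_n(s)\ge c\theta$. If $I_k^\circ(\theta,s)\le2$, then $R_n^\circ(s)\ge c\theta$.

*Proof.* For priors that do not depend on $\chi$, the squared Hellinger distance of the joint laws is the expectation of the conditional one. The second claim thus follows from (A.10) with $\mathcal M$ empty, since a known mean can be subtracted. We prove the first claim in three steps.

**Step 1: The priors.** Put

$$\psi_0=(2\delta\theta|x|^k)^{1/2}\phi(x/h),\qquad\psi_1=\{\delta\theta(2|x|^k-x^\nu)\}^{1/2}\phi(x/h).$$

These are smooth away from 0, and $v_0+\psi_0^2=v_1+\psi_1^2$.

For $t\in2^{\mathbb Z}$, choose smooth functions $\zeta_t(x)=\zeta(x/t)$ supported in $\{t/2<|x|<2t\}$, with $\sum_t\zeta_t^2=1$ off the origin. Choose a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\varphi(x-z)^2=1$. For a small constant $c_3\le1$, let

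$$\ell_t=(\theta t^k)^{1/(2\alpha)},\qquad\mathcal T=\{t\in2^{\mathbb Z}:n^{-1/d}\le t\le2h,\ n\ell_t^d\le c_3\}.$$

For $t\in\mathcal T$ we have $\ell_t\le t\wedge1$ and $n\ell_t^d=\pi^*(\theta t^k)$. With independent uniform signs $\xi_{t,z}$, set

$$m_j(x)=\psi_j(x)\sum_{t\in\mathcal T}\sum_z\xi_{t,z}\,\zeta_t(x)\varphi(x/\ell_t-z).$$

The derivatives of order $l\le\lceil\alpha\rceil$ of each term, including the factor $\psi_j$, are bounded by $C\delta^{1/2}\ell_t^{\alpha-l}$. The terms have bounded overlap, so $\|m_j\|_\alpha\le C\delta^{1/2}\le L$. Also $m_j^2\le C\psi_j^2\le C\delta uv_0$.

Under hypothesis $j$, let $Y$ given $X=x$ have law $F_x\{m_j(x),v_j(x)\}$. Averaging over signs gives $Em_j=0$ and $Em_j^2=S\psi_j^2$, where $S=\sum_{t\in\mathcal T}\zeta_t^2$. Given $\chi$, let $P_j$ be the mixture law of the responses. The product of its marginals is

$$\bar P_j=\bigotimes_iF_{X_i}(0,v_j+S\psi_j^2).$$

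**Step 2: The marginals.** The variances in $\bar P_0$ and $\bar P_1$ differ by $(1-S)g$. If $0<|x|\le h$ and $S(x)<1$, some dyadic $t\in(|x|/2,2|x|)$ is missing from $\mathcal T$. Then either $|x|<2n^{-1/d}$ or $\pi^*(\theta|x|^k)\ge c$. By (A.8), (A.9), and admissibility,

$$EH^2(\bar P_0,\bar P_1)\le C\delta^2\{1+I_k^*(\theta,s)\}.$$

**Step 3: Dependence.** Join two design points if both lie in the support of one function $\zeta_t\varphi(\cdot/\ell_t-z)$ with $t\in\mathcal T$. Distinct components of this graph involve disjoint sets of signs, so $P_j$ factors over components.

On a component of size $N$, the likelihood ratio of $P_j$ to $\bar P_j$ has the form $E_\xi\prod_i(1+\Delta_i)$. Here $E_\xi\Delta_i=0$, and $|\Delta_i|\le C(\delta u_i)^{1/2}\le1$ by (A.9). The ratio is 1 if $N=1$. Otherwise, expanding the product shows that it differs from 1 by at most $C2^N\delta\max_iu_i$. If $N_i$ is the size of the component containing $X_i$, it follows that

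$$H^2(P_j,\bar P_j)\le C\delta^2\sum_iu_i^2\,4^{N_i}1\{N_i\ge2\}.$$

Let $p(x)$ be the probability that a design point is joined to a point at $x$, and let $\bar p=\sup p$. Then

$$np(x)\le C\min\{c_3,\pi^*(\theta|x|^k)\}.$$

If $N_i\ge N\ge2$, the graph contains a tree on $N$ vertices, one of which is $X_i$. Counting labeled trees and integrating from the leaves toward $X_i$ gives

$$P(N_i\ge N|X_i)\le\binom{n-1}{N-1}N^{N-2}p(X_i)\bar p^{N-2}\le e^Nnp(X_i)(n\bar p)^{N-2}.$$

Choose $c_3$ so that $4en\bar p\le1/2$. Summing over $N$ gives $EH^2(P_j,\bar P_j)\le C\delta^2I_k^*(\theta,s)$.

The triangle inequality now yields $EH^2(P_0,P_1)\le C\delta^2$. Le Cam's bound applies for a small constant $\delta$. ∎

The upper bound in Theorem 2 follows by squaring Theorem 1(a) and taking expectations. For the lower bound, take $\theta=r_k(s)$ in Lemma 5. If $\alpha\le1$, then $I_k^*=I_k=1$. In the other stated cases, $I_k^*\le I_k^\circ\le2$ by part 4 of Lemma 1. ∎

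### A.5 Proof of Theorem 3

Parts 1–3 of Lemma 1 also hold with $\pi\equiv1$ and $\gamma=0$. By (A.7) and Lemma 5, $R_n^\circ(s)\asymp r_k^\circ(s)$ on the ranges in (A.7). For $k=0$ and $0<s\le s_n^\circ$, Lemma 5 with $\theta=s$ gives $R_n^\circ(s)\ge cs$, and the zero estimator gives $R_n(s)\le s$.

(a) By Corollary 1.1(b), the listed conditions say that $\tau=O(s_n^\circ)$. When they fail, $\tau/s_n^\circ\to\infty$.

In the first case, $\pi(\theta)\ge c$ for $\theta\ge s_n^\circ$. By (A.1) and (A.2), $s_n\le Cs_n^\circ$ and $r_0(s\vee s_n)\le Cr_0^\circ(s)$ for $s\ge s_n^\circ$. Theorem 2 then shows that the ratio is bounded.

In the second case, fix $K>1$ and take $\theta=s=Ks_n^\circ$. Then $u\le1$, and

$$I_0^*(s,s)\le\pi^*(s)K^{2+d/\beta}\to0.$$

Lemma 5 gives $R_n(s)\ge cs$ for large $n$, with $c$ independent of $K$. On the other hand, (A.7) and Lemma 1 give $R_n^\circ(s)\le CK^{-d/(2\beta+d)}s$. Since $K$ is arbitrary, the ratio is unbounded.

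(b) Put $h_\circ=n^{-1/(2\beta+d-4)}$. The stated condition is $\tau=O(h_\circ^\beta)$. Under it, (A.3) gives $r_k(0)\asymp r_k^\circ(0)\asymp h_\circ^{\beta-k}$, and Theorem 2 bounds the ratio.

Otherwise $\tau/h_\circ^\beta\to\infty$. For fixed $K$, take $\theta=Kh_\circ^{\beta-k}$. For large $n$ we have $u\le\theta\le1$, and (A.3) with $\pi^*$ in place of $\pi$ gives $I_k^*(\theta,0)\to0$. Lemma 5 shows that the ratio eventually exceeds $cK$. ∎

### A.6 Proof of Theorem 4

Put $N=nh_1^d$. By Bernstein's inequality and a union bound, the following holds with probability tending to 1. Every cube contains between $cN$ and $CN$ points of each third, and each Gram matrix, in rescaled coordinates and divided by $N$, has least eigenvalue at least $c$.

On this event the fitted values have weights bounded by $C/N$ and reproduce polynomials of degree $p_1$. Thus

$$e_i'=\varepsilon_i+b_i'-\sum_jl_{ij}'\varepsilon_j,\qquad|b_i'|\le Ch_1^\alpha,\qquad|l_{ij}'|\le C/N,$$

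where the sum is over the points of one other third in the cube containing $X_i$. The same holds for $e_i''$ and the remaining third.

Write $\bar w=(nh_2^{d+k})^{-1}$ and $V=v(x_0)+h_2^b$. At most $Cnh_2^d$ observations are involved, and by (2) their variances are at most $CV$. The difference $\sum w_i(e_i'e_i''-\varepsilon_i^2)$ is the sum of three terms.

1. The constant term is at most $Ch_2^{-k}h_1^{2\alpha}$ in absolute value.
2. The term linear in the errors has coefficients bounded by $C\bar wh_1^\alpha$. Its second moment is at most
$$Cnh_2^d\bar w^2h_1^{2\alpha}V\le Ch_2^{-2k}(h_1^{4\alpha}+\omega^2/N).$$
3. The quadratic term has zero diagonal, because the thirds are disjoint. It has at most $Cnh_2^dN$ nonzero coefficients, each bounded by $C\bar w/N$. Its second moment is therefore at most $Ch_2^{-2k}\omega^2/N$.

Combining these bounds proves the theorem. ∎
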